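\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\g}{{\bf g}}
\newcommand{\p}{{\bf p}}
\newcommand{\s}{{\bf s}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\cc}{{\bf c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Limits of Outer Bi-Lipschitz Extension of Johnson-Lindenstrauss Embeddings to Finite Test Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
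\maketitle

\begin{abstract}
Let $X \subset \R^N$ have unit secants of Gaussian width $w$, and fix $\epsilon \in (0,1)$. Iwen and Roach embed $X$ into $\mathcal{O}(w^2/\epsilon^2)$ dimensions so that any one further point can be added with all distances preserved up to a factor $1 \pm \epsilon$. We study what happens when a whole test set, chosen after the embedding, must be added. We prove that no bound of Johnson-Lindenstrauss type then holds. For all sufficiently small $\epsilon$ and all $n \geq e^{1/\epsilon}$ there is a set of at most $n$ points such that every embedding of it, linear or not, into fewer than
$$\exp\left(c\,\epsilon^{-1/4}\right) \ln n$$
dimensions fails to extend to some test set of at most $n$ points, however many new coordinates are allowed. A similar bound holds for a disjoint union of $d$-dimensional spheres with constant reach. In the other direction, we prove that $\mathcal{O}((w^2+k)/\epsilon^2)$ dimensions suffice for all test sets of $k$ points. Hence $w^2$ test points cost no more than one, up to a constant factor.
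\end{abstract}

\section{Introduction}

The Johnson-Lindenstrauss (JL) lemma \cite{JL} maps any $n$ points of $\R^N$ into $\mathcal{O}(\epsilon^{-2}\ln n)$ dimensions by a function $f$ for which
\begin{equation}\label{eq:JL}
\left| \|f(\x)-f(\y)\|_2^2 - \|\x-\y\|_2^2 \right| \leq \epsilon \|\x-\y\|_2^2
\end{equation}
holds for every pair of them. Following Elkin, Filtser, and Neiman \cite{EFN} and Mahabadi, Makarychev, Makarychev, and Razenshteyn \cite{MMMR}, Narayanan and Nelson \cite{NN} showed that the same dimension suffices for a {\bf terminal embedding}, in which $\x$ is one of the given points and $\y \in \R^N$ is arbitrary. Iwen and Roach \cite{IR} (see also \cite{CIR}) extended this to every set $X \subset \R^N$, and in particular to submanifolds. Their dimension is $\mathcal{O}(w(S_X)^2/\epsilon^2)$, where $w(S_X)$ is the Gaussian width of the unit secants of $X$ (see Section~\ref{sec:prelim}).

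These maps are outer extensions of a linear JL embedding: they keep the embedding of $X$ and use a new coordinate for the other points. They do not preserve the distance between two points outside $X$. In this paper we ask how far that restriction can be lifted.

\begin{Definition}\label{def:ext}
A map $\phi: X \rightarrow \R^m$ is {\bf $(k,\epsilon)$-extendable} if for every {\bf test set} $T \subset \R^N$ with $|T| \leq k$ there are $m' \geq 0$ and $f: X \cup T \rightarrow \R^{m+m'}$ such that $f(\x) = (\phi(\x),{\bf 0})$ for $\x \in X$, and \eqref{eq:JL} holds for all $\x,\y \in X \cup T$. The least $m$ for which such a $\phi$ exists is denoted by $m_k(X,\epsilon)$.
\end{Definition}

Here $\phi$ need not be linear, $f$ may depend on all of $T$, and the $m'$ new coordinates are not counted. A terminal embedding restricts to a $(1,\epsilon)$-extendable map. Conversely, a $(1,\epsilon)$-extendable map gives a terminal embedding into $\R^{m+1}$ if the new coordinates of each point are replaced by their norm. Thus \cite[Theorem 3.2]{IR} says that $m_1(X,\epsilon) = \mathcal{O}(w(S_X)^2/\epsilon^2)$.

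\subsection{Adding Test Data to an Already Compressed Training Set}

In the compressive classification scheme of \cite{IR} the training data is embedded once, and each test point is then placed separately. Tasks such as clustering the test data, or merging it into the training set, also need the distances between test points. If $|X| = n$ and a test set of $k$ points is known in advance, the JL lemma preserves all of these distances in $\mathcal{O}(\epsilon^{-2}\ln(n+k))$ dimensions. For $k=1$, terminal embeddings show that advance knowledge is unnecessary. It is therefore natural to expect that
\begin{equation}\label{eq:guess}
m_k(X,\epsilon) = \mathcal{O}\left( \frac{w(S_X)^2 + \ln k}{\epsilon^2} \right),
\end{equation}
or at least that some power of the right side is an upper bound. We show that no power is.

Earlier lower bounds do not decide this question. The sharp bounds for the JL lemma \cite{LN,Jain} are consistent with \eqref{eq:guess}. Adaptive attacks on linear sketches \cite{HW,CS} rely on the new points being mapped linearly. In \cite[Theorem 1.3]{MMMR} a particular near-isometry of three collinear points is shown to extend poorly, but those points also have an isometric embedding, which extends perfectly. To refute \eqref{eq:guess} one has to defeat {\it every} low-dimensional embedding of $X$, and to do so with few test points.

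\subsection{The Main Result and an Outline of Its Proof}

The first two parts of the following theorem refute \eqref{eq:guess} for manifolds and for finite sets. The third part shows that \eqref{eq:guess} becomes true when $\ln k$ is replaced by $k$.

\begin{Theorem}[The Main Result]\label{thm:main}
There are absolute constants $c, C, \epsilon_0 > 0$ for which the following hold.
\begin{enumerate}
\item Let $0 < \epsilon \leq \epsilon_0$ and $d \geq 1$. Some Euclidean space contains a compact, disconnected, $d$-dimensional submanifold $\M$ without boundary, with reach $1/\sqrt{2}$ and $w(S_{\M})^2 \leq C(d + \epsilon^{-1/4})$, such that
$$m_k(\M,\epsilon) \geq d \exp\left(c\,\epsilon^{-1/4}\right) \quad\text{whenever}\quad \ln k \geq C\left(d+\epsilon^{-1/2}\right)\ln^2(1/\epsilon).$$
\item Let $0 < \epsilon \leq \epsilon_0$ and $n \geq e^{1/\epsilon}$. Some Euclidean space contains a set $X$ with $|X| \leq n$ such that
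$$m_n(X,\epsilon) \geq \exp\left(c\,\epsilon^{-1/4}\right) \ln n.$$
\item For every $X \subset \R^N$ with at least two points, every $k \geq 1$, and every $\epsilon \in (0,1)$,
$$m_k(X,\epsilon) \leq C\, \frac{w(S_X)^2 + k}{\epsilon^2}.$$
\end{enumerate}
\end{Theorem}

\begin{proof}
See Section~\ref{sec:mainproof}.
\end{proof}

For example, at accuracy $\epsilon = 1/\ln n$ a terminal embedding of $n$ points needs only $\mathcal{O}(\ln^3 n)$ dimensions, whereas leaving room for $n$ more points can require $\exp(c \ln^{1/4} n)$. We do not claim that the exponent $1/4$ is optimal.

For the lower bounds we average $\phi$ into an $m \times N$ matrix $A$, and choose an orthonormal basis of $\R^N$ about half of which lies in the kernel of $A$. The test set forces an averaged version of any extension to be close to $A$ on this basis, which is incompatible with preserving norms. A fine cover of the whole unit sphere would accomplish this, by an argument in the spirit of Kalton's logarithmic stability theorem for near-isometries of a ball \cite{Kalton}. Such a cover has $\ln k \geq N$, however, and so says nothing about \eqref{eq:guess}. The main task is to make $\ln k$ much smaller than $N$.

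For this we borrow an idea from quantum complexity theory. OpenAI's recent solution of the unitary synthesis problem \cite{OAI} reduces a unitary matrix to a family of smaller ones through maps with sparse Fourier coefficients. Lemma~\ref{lem:reduce} is a block version of that reduction, and we prove it in full. (The query complexity of \cite{OAI} has since been improved in \cite{BRSL}.) Our contribution is to show that each step of the reduction can be imposed on an arbitrary near-isometry by a small set of points. For the upper bound we strengthen the convex hull distortion used in \cite{NN,IR} to an inequality for the nuclear norm.

Section~\ref{sec:prelim} fixes notation and lists the known results that we use. Section~\ref{sec:technical} states and proves a general lower bound and a general upper bound. Theorem~\ref{thm:main} is deduced from them in Section~\ref{sec:mainproof}.

\section{Notation and Preliminaries}\label{sec:prelim}

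The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The operator, Frobenius, and nuclear norms of a matrix $W$ are $\|W\|$, $\|W\|_F$, and $\|W\|_*$. For a random matrix or vector we put $\|W\|_{L^2} := (\E\|W\|_F^2)^{1/2}$. The group of $R$-th roots of unity is $\mu_R$.

A {\bf $\rho$-cover} of a set is a subset that comes within distance $\rho$ of each of its points. For $\rho \leq 1$ the unit sphere of $\R^r$ has a $\rho$-cover with at most $(3/\rho)^r$ points. The {\bf reach} of a closed set is the supremum of all $\tau$ such that each point at distance less than $\tau$ from the set has exactly one nearest point in it. The {\bf unit secants} of $X$ form the compact symmetric set
$$S_X := \overline{\left\{ (\x-\y)/\|\x-\y\|_2 ~\big|~ \x,\y \in X,~ \x \neq \y \right\}}.$$

\subsection{Gaussian Width and Some Known Bounds}

The {\bf Gaussian width} of a bounded subset $K$ of a Euclidean space is $w(K) := \E \sup_{\x \in K} \langle \g,\x\rangle$, where $\g$ is a standard Gaussian vector. It is unchanged by taking convex hulls. Spaces of matrices carry the Frobenius inner product.

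\begin{Theorem}\label{thm:gauss}
Let $G$ denote a matrix with independent standard Gaussian entries.
\begin{enumerate}
\item[(a)] (Talagrand, see \cite[Section 8.6]{Ver}.) If a centered process $(\xi_{\x})_{\x \in K}$ satisfies $\E e^{\lambda(\xi_{\x} - \xi_{\y})} \leq e^{\lambda^2\|\x-\y\|_2^2/2}$ for all $\x,\y \in K$ and $\lambda \in \R$, then $\E\sup_{K} \xi_{\x} \leq C w(K)$.
\item[(b)] (Chevet, see \cite[Section 8.7]{Ver}.) If $S \subset \mathbb{S}^{N-1}$, then $w(\{\s\uu^T ~|~ \s \in S,~ \uu \in \mathbb{S}^{r-1}\}) \leq C(w(S)+\sqrt{r})$.
\item[(c)] (Gordon, see \cite[Section 7.3]{Ver}.) If $G$ is $m \times r$ with $m \geq r$, then its least singular value has mean at least $\sqrt{m}-\sqrt{r}$.
\item[(d)] (\cite[Corollary 3.1]{IR}.) Let $\eta \in (0,1)$, let $G$ be $m \times N$ with $m \geq C(w(S_X)^2+1)/\eta^2$, and put $\Phi := G/\sqrt{m}$. With probability at least $3/4$ we have $\left| \|\Phi\vv\|_2 - \|\vv\|_2 \right| \leq \eta$ for all $\vv \in \conv(S_X)$.
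\item[(e)] (Brascamp and Lieb \cite{BL}.) If the density of a random vector $\x$ is $e^{-\|\x\|_2^2/2}$ times a log-concave function, then ${\rm Var}\langle \x,\vv\rangle \leq \|\vv\|_2^2$ for all $\vv$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}[Marcus, Spielman, and Srivastava {\cite[Corollary 1.5]{MSS}}]\label{thm:MSS}
Suppose that finitely many vectors $\uu_i \in \CC^s$ satisfy $\sum_i \uu_i\uu_i^* = I$ and $\|\uu_i\|_2^2 \leq \beta$. For each integer $r \geq 1$ they can be split into $r$ classes, on each of which $\|\sum \uu_i\uu_i^*\| \leq (1/\sqrt{r}+\sqrt{\beta})^2$.
\end{Theorem}

We also use von Neumann's minimax theorem, and Kirszbraun's theorem \cite{Kir} that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant.

\section{The Main Lower and Upper Bounds and Their Proofs}\label{sec:technical}

Let $N = Lq$, and write $\R^N$ as the orthogonal sum of $L$ coordinate subspaces of dimension $q$. Let $\M_{L,q}$ be the union of their unit spheres. Our first technical result says that an extendable embedding of this set cannot reduce the dimension by more than half.

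\begin{Theorem}\label{thm:lower}
There are absolute constants $c_0 \in (0,1)$ and $C_0 \geq 1$ with the following property. Let $L \geq 16$, $q \geq 1$, $N = Lq$, and $0 < \epsilon \leq \epsilon_L := c_0/\ln^4 L$. Suppose that $X \subset \R^N$ contains a finite $\epsilon_L$-cover of $\M_{L,q}$, and that
\begin{equation}\label{eq:k}
\ln k \geq C_0 \left( q \,(\ln\ln L)^2 + \ln^2 L \,\ln\ln L \right).
\end{equation}
Then $m_k(X,\epsilon) \geq N/2$.
\end{Theorem}

\begin{proof}
See Section~\ref{sec:prooflower}.
\end{proof}

The theorem applies to the set of $s$-sparse vectors considered in \cite{IR}, which contains $\M_{N,1} = \{\pm{\bf e}_1,\dots,\pm{\bf e}_N\}$. It also applies to the connected manifold of rank one $L \times q$ matrices of norm one, which contains $\M_{L,q}$. Our second technical result shows that the Gaussian embeddings used in \cite{IR} accommodate every small test set.

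\begin{Theorem}\label{thm:upper}
Let $X \subset \R^N$ have at least two points, let $k \geq 1$ and $\epsilon \in (0,1)$, and let $m \geq C(w(S_X)^2+k)/\epsilon^2$. If $G$ is an $m \times N$ standard Gaussian matrix, then with probability at least $1/2$ the restriction of $\Phi := G/\sqrt{m}$ to $X$ is $(k,\epsilon)$-extendable, using $m' \leq 2k$ new coordinates.
\end{Theorem}

\begin{proof}
See Section~\ref{sec:proofupper}.
\end{proof}

To compare the two results, take $X = \{\pm{\bf e}_1,\dots,\pm{\bf e}_N\}$ and $\epsilon = c_0/\ln^4 N$ with $N$ large. Some embedding into fewer than $N/2$ dimensions accommodates all test sets of $cN/\ln^8 N$ points, and none accommodates all test sets of $N^{C\ln N\ln\ln N}$ points. In this example the number of test points in Theorem~\ref{thm:upper} is therefore optimal up to a quasi-polynomial.

Sections~\ref{sec:lin}--\ref{sec:unitary} prepare the proof of Theorem~\ref{thm:lower}. Throughout them $L \geq 16$, $q$, and $N = Lq$ are fixed, along with
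\begin{equation}\label{eq:delta}
0 < \delta \leq 10^{-3}/\ln L \qquad\text{and}\qquad t := \lceil \log_2(1/\delta) \rceil.
\end{equation}

\subsection{Near-Isometries Have Nearly Additive Linearizations}\label{sec:lin}

\begin{Definition}
A {\bf linearization} $\Psi$ assigns to each complex matrix $Y$ with $N$ rows a complex matrix $\Psi(Y)$ with a fixed number of rows and as many columns as $Y$, in such a way that
\begin{equation}\label{eq:lin}
\|\Psi(Y)\|_F \leq 2\|Y\|_F, \qquad \Psi(aYW) = a\Psi(Y)W \quad\text{whenever } a \geq 0 \text{ and } WW^* = I.
\end{equation}
A {\bf probe} is a tuple $(Y_1,\dots,Y_s)$ of such matrices $Y$, all of the same size. Its {\bf rank} is the dimension of the complex span of all their columns. We say that $\Psi$ {\bf passes} the probe if
\begin{equation}\label{eq:pass}
\Big\| \Psi\Big(\sum_j Y_j\Big) - \sum_j \Psi(Y_j) \Big\|_F \leq \delta \sum_j \|Y_j\|_F.
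\end{equation}
\end{Definition}

By \eqref{eq:lin}, $\Psi$ commutes with multiplication by complex scalars, with permutations of the columns, and with appending zero columns.

\begin{Lemma}\label{lem:lin}
Let $F: \R^N \rightarrow \R^{N'}$ be Borel and positively homogeneous, with $\|F(\y)\|_2 \leq 2\|\y\|_2$. Define
$$\Psi(Y) := 2\,\E\left[ F(\Re(Y\g))\, \g^* \right], \qquad \g := (\g_1 + i\g_2)/\sqrt{2},$$
where $\g_1,\g_2$ are independent real standard Gaussian vectors. Then $\Psi$ is a linearization, and $\Psi(Y) = \E[F(Y\g_1)\g_1^T]$ for real $Y$. Suppose in addition that
\begin{equation}\label{eq:inner}
|\langle F(\y),F(\y')\rangle - \langle \y,\y'\rangle| \leq \frac{\delta^2}{4}\|\y\|_2\|\y'\|_2
\end{equation}
for all $\y,\y'$ in a subspace $V \subset \R^N$. Then
\begin{enumerate}
\item[(a)] $\Psi$ passes every probe whose columns lie in $V + iV$, and
\item[(b)] $\|\Psi(Y)\|_F^2 \geq q/2$ for every real $Y$ with $q$ orthonormal columns in $V$.
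\end{enumerate}
\end{Lemma}

\begin{proof}
For a real random vector ${\bf h}$, Bessel's inequality gives $\|2\,\E[{\bf h}\g^*]\|_F \leq \sqrt{2}\,\|{\bf h}\|_{L^2}$. Also $\|\Re(Y\g)\|_{L^2} = \|Y\|_F/\sqrt{2}$. These two facts give the first half of \eqref{eq:lin}. If $WW^* = I$, then $W\g$ is a standard complex Gaussian vector, and $\g - W^*W\g$ is centered and independent of it. This gives the second half. For real $Y$ the term containing $\g_2$ has mean zero, which gives the stated formula.

For (a), let $\y_1,\dots,\y_s \in V$ and $\y := \sum_j \y_j$. Expanding the square and applying \eqref{eq:inner} to each term yields
$$\Big\|F(\y) - \sum_j F(\y_j)\Big\|_2^2 \leq \frac{\delta^2}{4}\Big(\|\y\|_2 + \sum_j\|\y_j\|_2\Big)^2 \leq \delta^2\Big(\sum_j \|\y_j\|_2\Big)^2.$$
Take $\y_j = \Re(Y_j\g)$. The same two facts now give \eqref{eq:pass}.

For (b), let $a_j$ be the squared $L^2$ norm of the degree $j$ part of the Hermite expansion of $F(Y\g_1)$. Then $a_1 = \|\Psi(Y)\|_F^2$. If $\g_1'$ is a standard Gaussian vector with correlation $\theta$ to $\g_1$, then $\E\langle F(Y\g_1),F(Y\g_1')\rangle = \sum_j \theta^j a_j$. By \eqref{eq:inner} this is within $\delta^2q/4$ of $\theta q$. The case $\theta = 1$ gives $\sum_j a_j \leq (1+\delta^2/4)q$. Subtracting the cases $\theta = \pm 1/2$ then gives
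$$(1-\delta^2/2)\,q \leq \sum_{j \text{ odd}} 2^{1-j}a_j \leq a_1 + (1+\delta^2/4)\,q/4.$$
Hence $a_1 \geq q/2$.
\end{proof}

\subsection{Sparse Matrices and Fourier Transforms Have Small Defect}\label{sec:sparse}

From now on index sets are partitioned into {\bf blocks}. A block has at most $q$ elements, and it may be empty or non-consecutive. If $Y$ has column blocks $Y_1,Y_2,\dots$, we let $\Psi^{\#}(Y)$ be the matrix with column blocks $\Psi(Y_1),\Psi(Y_2),\dots$. For a matrix $H$ whose rows are partitioned like the columns of $Y$, define the {\bf defect}
$$\Delta(Y,H) := \Psi^{\#}(YH) - \Psi^{\#}(Y)H.$$
It satisfies
\begin{equation}\label{eq:cocycle}
\Delta(Y,HH') = \Delta(YH,H') + \Delta(Y,H)H' \qquad\text{and}\qquad \|\Delta(Y,H)\|_F \leq 4\|Y\|_F\|H\|.
\end{equation}

We say that an inequality {\bf follows from $n$ probes of rank $r$} if there is a list of at most $n$ probes, each of rank at most $r$, such that every linearization passing them satisfies the inequality. The list must not depend on $\Psi$. This is what will let us choose the test set before the extension is known.

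\begin{Lemma}\label{lem:merge}
If $Y$ has $r$ columns and $H$ has $K$ column blocks, then
$$\|\Psi^{\#}(YH) - \Psi(Y)H\|_F \leq 3\delta \log_2(2K)\, \|Y\|_F\|H\|$$
follows from $K$ probes of rank $r$.
\end{Lemma}

\begin{proof}
We may assume that $\|H\| = 1$. The matrices $W_{\pm} := [H, \pm(I-HH^*)^{1/2}]$ satisfy $W_{\pm}W_{\pm}^* = I$, and their average is $[H,0]$. By \eqref{eq:lin}, the probe $(YW_+/2,\,YW_-/2)$ therefore gives $\|\Psi(YH)-\Psi(Y)H\|_F \leq \delta\|Y\|_F$.

Next, a probe of the form $([Z_1,0],[0,Z_2])$ gives
$$\|\Psi([Z_1,Z_2]) - [\Psi(Z_1),\Psi(Z_2)]\|_F \leq \sqrt{2}\,\delta\,\|[Z_1,Z_2]\|_F.$$
Merge the column blocks of $YH$ in pairs, using $K-1$ such probes in $\lceil\log_2 K\rceil$ rounds. The errors made in one round occupy disjoint columns, so together they have norm at most $\sqrt{2}\,\delta\|YH\|_F$. Summing over the rounds bounds $\|\Psi^{\#}(YH)-\Psi(YH)\|_F$ and finishes the proof.
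\end{proof}

If $U$ is unitary of order $b$, with $L$ row blocks and $L$ column blocks, we may apply the lemma to $H = U$ and to $H = I$. We find that
\begin{equation}\label{eq:base}
\|\Delta(Y,U)\|_F \leq 6\delta\log_2(2L)\,\|Y\|_F
\end{equation}
follows from $2L$ probes of rank $b$. A probe will cost a number of test points exponential in its rank, so we can afford \eqref{eq:base} only for $b = \mathcal{O}(q)$. The next two lemmas treat certain large matrices with probes of small rank.

\begin{Lemma}\label{lem:sparse}
Let $H$ have $L$ row blocks and $K$ column blocks, and suppose that each column block is nonzero in at most $s \geq 1$ row blocks. Then
$$\|\Delta(Y,H)\|_F \leq 4\delta\sqrt{s}\,\log_2(2K)\,\|Y\|_F\|H\|$$
follows from $(L+1)K$ probes of rank $sq$.
\end{Lemma}

\begin{proof}
Let $H_j$ be the $j$-th row block of $H$, so that $YH = \sum_j Y_jH_j$. Then
$$\Delta(Y,H) = \Big( \Psi^{\#}(YH) - \sum_j \Psi^{\#}(Y_jH_j) \Big) + \sum_j \Big( \Psi^{\#}(Y_jH_j) - \Psi(Y_j)H_j \Big).$$
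In each column block at most $s$ indices $j$ contribute to either sum. One probe per column block and the Cauchy-Schwarz inequality bound the first term by $\delta\sqrt{s}\,(\sum_j\|Y_jH_j\|_F^2)^{1/2} \leq \delta\sqrt{s}\,\|Y\|_F\|H\|$. The squared norm of the second term is at most $s$ times the sum of the squared norms of its summands. By Lemma~\ref{lem:merge} the $j$-th summand has norm at most $3\delta\log_2(2K)\|Y_j\|_F\|H\|$.
\end{proof}

\begin{Lemma}\label{lem:fft}
Let $R$ be a power of $2$, let $\omega$ be uniform on $\mu_R$, and let $Z_0,\dots,Z_{R-1}$ be matrices of equal size with $N$ rows and at most $q$ columns. Then
$$\Big\| \Psi\Big(\sum_j \omega^j Z_j\Big) - \sum_j \omega^j\Psi(Z_j) \Big\|_{L^2} \leq \sqrt{2}\,\delta \log_2 R\, \Big(\sum_j\|Z_j\|_F^2\Big)^{1/2}$$
follows from $R\log_2 R$ probes of rank $2q$.
\end{Lemma}

\begin{proof}
We use induction on $R$, the case $R=1$ being trivial. Separate the even and odd indices to write $\sum_j\omega^jZ_j = Z^{\rm e}(\omega^2) + \omega Z^{\rm o}(\omega^2)$, and use the $R$ probes $(Z^{\rm e}(\omega^2),\,\omega Z^{\rm o}(\omega^2))$. The matrix to be bounded equals
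$$e(\omega) + e^{\rm e}(\omega^2) + \omega\, e^{\rm o}(\omega^2),$$
where $e(\omega)$ is the error in the probe, and $e^{\rm e}, e^{\rm o}$ are the errors in the two problems of size $R/2$. By \eqref{eq:pass} and Parseval's identity, $\|e\|_{L^2} \leq \sqrt{2}\,\delta(\sum_j\|Z_j\|_F^2)^{1/2}$. The other two terms are orthogonal in $L^2$, since one is even in $\omega$ and the other is odd. Their squared norms thus add, and the induction hypothesis completes the proof.
\end{proof}

\subsection{Few Probes Control the Defect of Every Unitary Matrix}\label{sec:unitary}

The goal of this subsection is the following substitute for \eqref{eq:base}. It loses one more factor of $\ln L$, and in exchange it lowers the rank of the probes from $Lq$ to $\mathcal{O}(tq)$.

\begin{Theorem}\label{thm:probe}
For every unitary $U$ of order $N$, with $L$ row blocks and $L$ column blocks,
$$\|\Delta(I,U)\|_F \leq C\delta \,\ln^2 L\, \sqrt{N}$$
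follows from $\exp(Ct\ln^2 L)$ probes of rank $64tq$.
\end{Theorem}

We need three lemmas. Let $Q$ be the least power of $2$ with $Q \geq 4(L^2+1)^2$. A multi-index $\kappa$ is an $L \times L$ array of nonnegative integers, and $|\kappa|$ is the sum of its entries.

\begin{Lemma}\label{lem:phases}
There is an $L \times L$ array $\alpha$ of integers such that, for each $\ell \leq t$, the numbers $\alpha\cdot\kappa$ with $|\kappa| \leq \ell$ are distinct modulo $Q^{\ell}$.
\end{Lemma}

\begin{proof}
Choose the entries of $\alpha$ independently and uniformly modulo $Q^t$. There are at most $(L^2+1)^{\ell}$ multi-indices with $|\kappa| \leq \ell$. Any two of them differ in some entry by a nonzero integer of size at most $\ell$, so they collide modulo $Q^{\ell}$ with probability at most $\ell Q^{-\ell}$. The total probability of a collision is at most $\sum_{\ell} \ell\, 4^{-\ell} < 1$.
\end{proof}

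Fix such an $\alpha$, and let $\zeta$ be uniform on $\mu_{Q^t}$. In the next lemma the formulas for $B$, $B'$, and $U'$, the telescoping identity, and the reason for sparsity come from \cite{OAI}. We assign phases to pairs of blocks so that no estimate depends on $q$, and we use Theorem~\ref{thm:MSS} to remove a constant fraction of the coordinates.

\begin{Lemma}\label{lem:reduce}
Let $U$ be unitary of order $b \geq 64$, with $L$ row blocks and $L$ column blocks. There are $b' \leq 63b/64$, a unitary $U'$ of order $b'$, and $b \times b'$ matrices $B$ and $B'$, where the three matrices are functions of $\zeta$ with $L$ fixed row blocks and $L$ fixed column blocks, such that:
\begin{enumerate}
\item[(a)] $UB = B'U'$.
\item[(b)] $(1-3\delta)\|W\|_F \leq \|WB\|_{L^2} \leq (1+3\delta)\|W\|_F$ for every nonrandom $W$ with $b$ columns.
\item[(c)] $B = B_0 + \dots + B_t + B_{\rm rem}$ with $\|B_{\ell}\| \leq 2^{1-\ell}$ and $\|B_{\rm rem}\| \leq 2\delta$. Moreover $B_{\ell} = \sum_{|\kappa| = \ell}\zeta^{\alpha\cdot\kappa}H_{\kappa}$, where each column block of each nonrandom matrix $H_{\kappa}$ is nonzero in at most $\max(\ell,1)$ row blocks.
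\end{enumerate}
Statements (b) and (c) also hold for $B'$, with $\bar\zeta$ in place of $\zeta$.
\end{Lemma}

\begin{proof}
Put $s := \lfloor b/32 \rfloor \geq b/64$ and $b' := b-s$. Restrict the columns of $U$ to any $s$ rows, obtaining $\uu_1,\dots,\uu_b \in \CC^s$ with $\sum_i\uu_i\uu_i^* = I$. Since $\sum_i\|\uu_i\|_2^2 \leq b/32$, at least $b/2$ of them have $\|\uu_i\|_2^2 \leq 1/16$. Replace each of the others by $16$ copies of $\uu_i/4$, and apply Theorem~\ref{thm:MSS} with $r = 16$ and $\beta = 1/16$. Some class contains at least $s$ of the vectors that were not replaced. Thus $U$ has an $s \times s$ submatrix $D$ with $\|D\| \leq 1/2$. Reorder the rows and columns, keeping their block labels, so that
$$U = \begin{pmatrix} U_{11} & U_{12} \\ U_{21} & D \end{pmatrix}.$$
Let $Z$ be the diagonal matrix with $Z_{ii} := \zeta^{\alpha_{jj'}}$, where the $i$-th row of $D$ lies in row block $j$ of $U$ and the $i$-th column of $D$ lies in column block $j'$. Put $J := (I-DZ)^{-1}U_{21}$ and
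$$U' := U_{11} + U_{12}ZJ, \qquad B := \begin{pmatrix} I \\ ZJ \end{pmatrix}, \qquad B' := \begin{pmatrix} I \\ Z^*(I-D^*Z^*)^{-1}U_{12}^* \end{pmatrix}.$$
The rows and columns of $B$ inherit their block labels from the columns of $U$, those of $B'$ from the rows of $U$, and $U'$ is labelled like $U_{11}$.

Since $U_{21} + DZJ = J$, we have $UB = \binom{U'}{J}$. Comparing Gram matrices gives $I + J^*J = U'^*U' + J^*J$, so $U'$ is unitary. The lower rows of the identity $U^*\binom{U'}{J} = B$ read $U_{12}^*U' + D^*J = ZJ$. Hence $J = Z^*(I-D^*Z^*)^{-1}U_{12}^*U'$, which proves (a). Because $B'$ is obtained from $(U^*,Z^*)$ exactly as $B$ is from $(U,Z)$, it suffices to prove (b) and (c) for $B$.

The Neumann series gives $B = \sum_{\ell \geq 0}B_{\ell}$, where
$$B_0 := \begin{pmatrix} I \\ 0 \end{pmatrix}, \qquad B_{\ell} := \begin{pmatrix} 0 \\ Z(DZ)^{\ell-1}U_{21} \end{pmatrix} \quad (\ell \geq 1).$$
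Thus $\|B_{\ell}\| \leq 2^{1-\ell}$, and $B_{\rm rem} := \sum_{\ell > t}B_{\ell}$ has norm at most $2^{1-t} \leq 2\delta$. The matrix $B_0$ is block diagonal. For $\ell \geq 1$, regard $B_{\ell}$ as a homogeneous polynomial of degree $\ell$ in the variables $z_{jj'} = \zeta^{\alpha_{jj'}}$, with coefficients $H_{\kappa}$. Its $i$-th lower row is divisible by the variable $Z_{ii}$. So row block $j'$ of $H_{\kappa}$ vanishes unless $\kappa_{jj'} > 0$ for some $j$, and this leaves at most $\ell$ row blocks. We have proved (c).

Finally, put $P := DZ$. Then $U_{21}U_{21}^* = I - DD^* = I - PP^*$, and therefore
$$\sum_{\ell=0}^t B_{\ell}B_{\ell}^* = \begin{pmatrix} I & 0 \\ 0 & I - ZP^t(P^*)^tZ^* \end{pmatrix}.$$
This matrix lies between $(1-\delta^2)I$ and $I$. By Lemma~\ref{lem:phases} the matrices $WB_0,\dots,WB_t$ are orthogonal in $L^2$, so the $L^2$ norm of their sum lies between $(1-\delta)\|W\|_F$ and $\|W\|_F$. Adding $WB_{\rm rem}$ gives (b).
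\end{proof}

\begin{Lemma}\label{lem:field}
In the setting of Lemma~\ref{lem:reduce}, and for every nonrandom $N \times b$ matrix $Y$,
$$\|\Delta(Y,B)\|_{L^2} \leq C\delta\ln L\,\|Y\|_F$$
follows from $L^{Ct}$ probes of rank $(t+2)q$. The same is true of $B'$.
\end{Lemma}

\begin{proof}
Fix $0 \leq \ell \leq t$, and let $\widehat{H}$ consist of the matrices $H_{\kappa}$ with $|\kappa| = \ell$ placed side by side. It has at most $LQ^{\ell}$ column blocks. Since $\widehat{H}\widehat{H}^* = \E B_{\ell}B_{\ell}^*$, we have $\|\widehat{H}\| \leq 2^{1-\ell}$. Write
$$\Delta(Y,B_{\ell}) = \Big( \Psi^{\#}(YB_{\ell}) - \sum_{|\kappa|=\ell}\zeta^{\alpha\cdot\kappa}\Psi^{\#}(YH_{\kappa}) \Big) + \sum_{|\kappa|=\ell}\zeta^{\alpha\cdot\kappa}\Delta(Y,H_{\kappa}).$$
To bound the first term, realize $\zeta$ as $\zeta_0\omega$, where $\zeta_0$ and $\omega$ are independent and uniform on $\mu_{Q^t}$ and $\mu_{Q^{\ell}}$. The exponents $\alpha\cdot\kappa$ are distinct modulo $Q^{\ell}$. For each $\zeta_0$ we may therefore apply Lemma~\ref{lem:fft}, with $R = Q^{\ell}$, to each column block of the coefficients $\zeta_0^{\alpha\cdot\kappa}YH_{\kappa}$. As $\Psi$ commutes with scalars, the first term has $L^2$ norm at most $\sqrt{2}\,\delta\ell\log_2 Q\,\|Y\widehat{H}\|_F$. By Parseval's identity the second term has $L^2$ norm $\|\Delta(Y,\widehat{H})\|_F$, which Lemma~\ref{lem:sparse} bounds with $s = \max(\ell,1)$. Together these give
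\begin{equation}\label{eq:degree}
\|\Delta(Y,B_{\ell})\|_{L^2} \leq C\delta\,(\ell+1)^{3/2}\,2^{-\ell}\ln L\,\|Y\|_F.
\end{equation}

Next, for each value of $\zeta$ and each column block, use the probe formed by that block of $YB_0,\dots,YB_t$, and $YB_{\rm rem}$. By Minkowski's inequality these probes give
$$\Big\|\Delta(Y,B) - \sum_{\ell=0}^t\Delta(Y,B_{\ell}) - \Delta(Y,B_{\rm rem})\Big\|_F \leq \delta\Big(\sum_{\ell=0}^t\|YB_{\ell}\|_F + \|YB_{\rm rem}\|_F\Big) \leq 5\delta\|Y\|_F.$$
Also $\|\Delta(Y,B_{\rm rem})\|_F \leq 8\delta\|Y\|_F$ by \eqref{eq:cocycle}. Summing \eqref{eq:degree} over $\ell$ proves the inequality. The number of probes used is polynomial in $L$, $t$, and $Q^t$, and so it is at most $L^{Ct}$. The proof for $B'$ is the same, since $\bar\zeta$ is also uniform on $\mu_{Q^t}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:probe}}

Consider any pair $(Y,U)$ in which $U$ is unitary of order $b > 64q$ and $Y$ is $N \times b$. Expanding both sides of $\Delta(Y,UB) = \Delta(Y,B'U')$ by \eqref{eq:cocycle} gives
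$$\Delta(Y,U)B = \Delta(YB',U') + \Delta(Y,B')U' - \Delta(YU,B).$$
Suppose that $\|\Delta(YB',U')\|_F \leq \gamma\|YB'\|_F$ for each of the $Q^t$ values of $\zeta$. Take $L^2$ norms, apply Lemma~\ref{lem:reduce}(b) to $\Delta(Y,U)B$ and to $YB'$, and apply Lemma~\ref{lem:field} to the last two terms. The result is
$$(1-3\delta)\|\Delta(Y,U)\|_F \leq \left( (1+3\delta)\gamma + C\delta\ln L \right)\|Y\|_F,$$
and hence
\begin{equation}\label{eq:step}
\|\Delta(Y,U)\|_F \leq \left( (1+12\delta)\gamma + C\delta\ln L \right)\|Y\|_F.
\end{equation}

Now build a tree with root $(I,U)$, in which each pair of order $b > 64q$ has the $Q^t$ children $(YB',U')$. The order shrinks by a factor of at most $63/64$ at each step, so the depth is at most $64\ln L$. At the leaves we use \eqref{eq:base}, with probes of rank at most $64q$. At the other vertices we use \eqref{eq:step}. By \eqref{eq:delta} we have $(1+12\delta)^{64\ln L} \leq 3$, so at the root $\|\Delta(I,U)\|_F \leq C\delta\ln^2 L\,\|I\|_F$. The tree does not depend on $\Psi$. It has at most $\exp(Ct\ln^2 L)$ vertices, each contributing at most $L^{Ct}$ probes. \qed

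\subsection{Convex Hull Distortion in the Nuclear Norm}\label{sec:nuclear}

We turn to the lemmas needed for Theorem~\ref{thm:upper}. For $r=1$ and up to a constant, the first is the increment bound behind the matrix deviation inequality, which goes back to Schechtman \cite{Sch} (see \cite[Section 9.1]{Ver}). What matters here is that the bound does not grow with $r$.

\begin{Lemma}\label{lem:increments}
Let $G$ be an $m \times N$ standard Gaussian matrix, and let $r \leq \min(N,m-1)$. For $Z \in \R^{N\times r}$ put $\xi_Z := \|GZ\|_* - \E\|GZ\|_*$. Then $\E e^{\lambda(\xi_{Z+W}-\xi_Z)} \leq e^{\lambda^2\|W\|_F^2/2}$ for all $Z,W \in \R^{N \times r}$ and $\lambda \in \R$.
\end{Lemma}

\begin{proof}
Suppose first that $Z$ has rank $r$. Almost surely $GZ = OP$, where $O$ has orthonormal columns and $P$ is positive definite. The derivative of $\theta \mapsto \|G(Z+\theta W)\|_*$ at $0$ is then $D_Z := \tr(O^TGW)$. We claim that
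\begin{equation}\label{eq:derivative}
\E e^{\lambda(D_Z - \E D_Z)} \leq e^{\lambda^2\|W\|_F^2/2}.
\end{equation}
After a rotation of $\R^N$ we have $Z = \binom{Z_1}{0}$ with $Z_1$ invertible. Split $G = [G_1,G_2]$ and $W = \binom{W_1}{W_2}$ accordingly. Then
$$D_Z = \tr(\Xi W_1) + \tr(O^TG_2W_2), \qquad \Xi := O^TG_1 = PZ_1^{-1}.$$
Given $G_1$, the second term is a centered Gaussian variable of variance $\|W_2\|_F^2$.

The matrix $P^2 = Z_1^TG_1^TG_1Z_1$ has a Wishart distribution. By the formula for its density \cite[Theorem 3.2.1]{Muir}, the density of $P$ on the positive definite cone is proportional to
$$e^{-\|PZ_1^{-1}\|_F^2/2}\,(\det P)^{m-r-1}\det\mathcal{L}_P.$$
Here $\mathcal{L}_P(H) := PH+HP$, acting on symmetric matrices, is the derivative of $P \mapsto P^2$. This operator is positive definite and depends linearly on $P$, so both determinants are log-concave in $P$. Hence, on the linear space $\{HZ_1^{-1} ~|~ H = H^T\}$, the density of $\Xi$ is $e^{-\|\Xi\|_F^2/2}$ times a log-concave function. This remains true after tilting the density by $e^{\lambda\tr(\Xi W_1)}$. The second derivative of $\lambda \mapsto \ln\E e^{\lambda\tr(\Xi W_1)}$ is the variance of $\tr(\Xi W_1)$ under the tilted density, which is at most $\|W_1\|_F^2$ by Theorem~\ref{thm:gauss}(e). This proves \eqref{eq:derivative}.

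The matrix $Z+\theta W$ has rank $r$ for all but finitely many $\theta$, so
$$\xi_{Z+W}-\xi_Z = \int_0^1 (D_{Z+\theta W} - \E D_{Z+\theta W})\,d\theta.$$
Jensen's inequality and \eqref{eq:derivative} give the result. The case of a general $Z$ follows by Fatou's lemma.
\end{proof}

The next lemma is a matrix form of the minimax argument of \cite{MMMR,NN,IR}.

\begin{Lemma}\label{lem:contraction}
Let $\eta \in (0,1)$, $1 \leq r \leq N$, $m \geq C(w(S_X)^2+r)/\eta^2$, and $\Phi = G/\sqrt{m}$. With probability at least $3/4$ the following holds. For every $r \times N$ matrix $\Pi$ with $\|\Pi\| \leq 1$ there is an $r \times m$ matrix $O$ with $\|O\| \leq 1$ such that $\|(O\Phi-\Pi)\s\|_2 \leq \eta$ for all $\s \in S_X$.
\end{Lemma}

\begin{proof}
Let $K := \conv\{\s\uu^T ~|~ \s \in S_X,~ \uu \in \mathbb{S}^{r-1}\}$. Every $Z \in K$ has $\|Z\|_* \leq 1$, so Theorem~\ref{thm:gauss}(c) gives $\E\|GZ\|_* \geq \sqrt{m}\,\|Z\|_* - \sqrt{r}$. Lemma~\ref{lem:increments} and Theorem~\ref{thm:gauss}(a),(b) give $\E\sup_K(-\xi_Z) \leq C(w(S_X)+\sqrt{r})$. The supremum is nonnegative because $0 \in K$. By Markov's inequality, with probability at least $3/4$,
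$$\|\Phi Z\|_* \geq \|Z\|_* - \eta \qquad\text{for all } Z \in K.$$
On this event the minimax theorem yields, for every $\Pi$ as above,
$$\min_{\|O\| \leq 1}\,\max_{Z \in K}\, \tr\left((\Pi - O\Phi)Z\right) = \max_{Z \in K}\left( \tr(\Pi Z) - \|\Phi Z\|_* \right) \leq \eta.$$
The inner maximum on the left equals $\max_{\s \in S_X}\|(\Pi-O\Phi)\s\|_2$.
\end{proof}

We also need a Lipschitz substitute for the nearest point map. It comes from Moreau's proximal map \cite{Moreau}, applied to what is known as the Asplund function of a set.

\begin{Lemma}\label{lem:prox}
For every finite nonempty subset $\Gamma$ of a Euclidean space there is a $2$-Lipschitz map $\pi$ of that space such that each $\pi(\vv)$ is a convex combination of points of $\Gamma$ at distance at most $3\dist(\vv,\Gamma)$ from $\vv$.
\end{Lemma}

\begin{proof}
The function $\psi(\z) := \max_{\p \in \Gamma}\left(\langle\p,\z\rangle - \|\p\|_2^2/2\right)$ is convex, and $\partial\psi(\z)$ is the convex hull of the points of $\Gamma$ nearest to $\z$. Let $\z(\vv)$ minimize $\psi(\z) + \|\z-2\vv\|_2^2/2$, and put $\pi(\vv) := 2\vv - \z(\vv) \in \partial\psi(\z(\vv))$. Monotonicity of $\partial\psi$ shows that $\z(\cdot)$ and $\pi$ are both $2$-Lipschitz. Since $\z(\p) = \p$ on $\Gamma$, we get $\dist(\z(\vv),\Gamma) \leq 2\dist(\vv,\Gamma)$. Consequently $\|\z(\vv)-\vv\|_2 = \|\z(\vv)-\pi(\vv)\|_2/2 \leq \dist(\vv,\Gamma)$. The points of $\Gamma$ nearest to $\z(\vv)$ are therefore within $3\dist(\vv,\Gamma)$ of $\vv$.
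\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

Put $\delta := \sqrt{20\epsilon_L}$, which satisfies \eqref{eq:delta} if $c_0$ is small. Let $X_0 \subset X$ be a finite $\epsilon_L$-cover of $\M := \M_{L,q}$, and fix a Borel map $\nu: \M \rightarrow X_0$ that moves no point by more than $\epsilon_L$. Suppose, for a contradiction, that $\phi: X \rightarrow \R^m$ is $(k,\epsilon)$-extendable and $m < N/2$.

We first construct the test set from $\phi$. Let $I_j$ be the $j$-th block of $q$ columns of the identity matrix, and let $A$ be the $m \times N$ matrix with column blocks
$$A_j := \E\left[ \|\g\|_2\; \phi\big(\nu(I_j\g/\|\g\|_2)\big)\,\g^T \right],$$
where $\g$ is standard Gaussian in $\R^q$. The kernel of $A$ has dimension greater than $N/2$. So there is a real orthogonal matrix $U$ whose column blocks satisfy $AU_j = 0$ for $j \leq \lfloor L/2\rfloor$.

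Apply Theorem~\ref{thm:probe} to $U$. To each of the resulting probes associate the subspace of $\R^N$ spanned by the real and imaginary parts of its columns. Let $\mathcal{V}$ consist of these subspaces and the column spaces of $U_1,\dots,U_L$. Each has dimension at most $128tq$. Let $T$ consist of the origin and a smallest $\epsilon_L$-cover of the unit sphere of each $V \in \mathcal{V}$. Then
$$\ln|T| \leq Ct\ln^2 L + 128tq\ln(3/\epsilon_L).$$
Once $c_0$ is fixed, both $t$ and $\ln(3/\epsilon_L)$ are $\mathcal{O}(\ln\ln L)$. Hence $|T| \leq k$ by \eqref{eq:k} if $C_0$ is large, and $\phi$ has an extension $f$ to $X \cup T$ as in Definition~\ref{def:ext}.

We next linearize $f$. Let $\Omega$ be the union of $\M$ and the unit spheres of all $V \in \mathcal{V}$. Extend $\nu$ to a Borel map from $\Omega$ into the unit vectors of $X_0 \cup T$ that again moves no point by more than $\epsilon_L$. Define
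$$F(\y) := \|\y\|_2\left( f\big(\nu(\y/\|\y\|_2)\big) - f({\bf 0}) \right) \qquad\text{if } \y \neq {\bf 0} \text{ and } \y/\|\y\|_2 \in \Omega,$$
and $F(\y) := {\bf 0}$ otherwise. By \eqref{eq:JL} and polarization, $f - f({\bf 0})$ changes the inner product of two unit vectors of $X_0 \cup T$ by at most $3\epsilon$. The map $\nu$ changes inner products by at most $2\epsilon_L$. Since $5\epsilon_L = \delta^2/4$, inequality \eqref{eq:inner} holds on every $V \in \mathcal{V}$. The linearization $\Psi$ of Lemma~\ref{lem:lin} therefore passes all of the probes, and
$$\|\Delta(I,U)\|_F^2 \leq C\delta^2 N\ln^4 L = 20\,Cc_0N,$$
where $C$ does not depend on $c_0$.

On the other hand $\E[\|\g\|_2\,\g] = {\bf 0}$, so $f({\bf 0})$ contributes nothing to $\Psi(I_j)$, and $\Psi^{\#}(I) = \binom{A}{0}$. For $j \leq \lfloor L/2\rfloor$ the $j$-th column block of $\Delta(I,U)$ is thus $\Psi(U_j)$. Lemma~\ref{lem:lin}(b) gives
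$$\|\Delta(I,U)\|_F^2 \geq \lfloor L/2\rfloor\, q/2 \geq N/6.$$
The last two displays contradict each other when $c_0$ is small enough. \qed

\begin{remark}
The same proof can be run with $\mathcal{V} = \{\R^N\}$ and \eqref{eq:base} in place of Theorem~\ref{thm:probe}. It then shows that, already for $\epsilon \leq c/\ln^2 L$, no embedding of $\M_{L,q}$ into fewer than $N/2$ dimensions has an outer extension satisfying \eqref{eq:JL} on all of $\R^N$. For extensions to the whole space this gives the exponent $1/2$ in place of $1/4$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

Passing to the closure does not change $S_X$, so we may assume that $X$ is closed. Put $\eta := \epsilon/327$ and $r := \min(2k,N)$. With probability at least $1/2$ the conclusions of Theorem~\ref{thm:gauss}(d) and Lemma~\ref{lem:contraction} both hold. Fix such a $\Phi$. Applying the former to $(\s\pm\s')/2$ gives
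\begin{equation}\label{eq:ip}
|\langle\Phi\s,\Phi\s'\rangle - \langle\s,\s'\rangle| \leq 6\eta \qquad\text{for all } \s,\s' \in S_X.
\end{equation}

Let $T = \{\y_1,\dots,\y_k\}$, let $\p_j$ be a point of $X$ nearest to $\y_j$, and put $d_j := \|\y_j-\p_j\|_2$. Choose an $r \times N$ matrix $\Pi$ with orthonormal rows whose span contains all the $\y_j$ and $\p_j$. The projection $\Pi^{\perp} := I - \Pi^T\Pi$ then annihilates these points. Let $O$ be given by Lemma~\ref{lem:contraction}. The rows of $[O,(I-OO^T)^{1/2}]$ are orthonormal, so they are the first $r$ rows of an orthogonal matrix $\Theta$ of order $m+r$. We can write
$$\Theta(\Phi\x,{\bf 0}) = (\Pi\x + H\x,\; \Lambda\x) \in \R^r \times \R^m,$$
where $H := O\Phi-\Pi$ is $\eta$-Lipschitz on $X$ and $\Lambda$ is linear. Subtracting the contribution of the first component from \eqref{eq:ip} gives
\begin{equation}\label{eq:perp}
|\langle\Lambda\s,\Lambda\s'\rangle - \langle\Pi^{\perp}\s,\Pi^{\perp}\s'\rangle| \leq 9\eta \qquad\text{for all } \s,\s' \in S_X.
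\end{equation}
In particular $\Lambda$ is $\sigma$-Lipschitz on $\{\p_1,\dots,\p_k\}$, where $\sigma := 3\sqrt{\eta}$. By Kirszbraun's theorem this restriction has a $\sigma$-Lipschitz extension $\widetilde{\Lambda}$ to $\R^N$, and $H|_X$ has an $\eta$-Lipschitz extension $\widetilde{H}$.

Apply Lemma~\ref{lem:prox} to $\Gamma := \{(\sigma\p_j,\Lambda\p_j)\}_{j \leq k}$ and the points $\vv_j := (\sigma\y_j,\widetilde{\Lambda}(\y_j))$. These satisfy $\dist(\vv_j,\Gamma) \leq \sqrt{2}\,\sigma d_j$ and $\|\vv_i-\vv_j\|_2 \leq \sqrt{2}\,\sigma\|\y_i-\y_j\|_2$. Hence $\pi(\vv_j) = (\sigma\cc_j,\Lambda\cc_j)$, where $\cc_j$ is a convex combination of points $\p_i$ with $\|\p_i-\y_j\|_2 \leq 5d_j$, and
\begin{equation}\label{eq:cj}
\|\Lambda\cc_i-\Lambda\cc_j\|_2^2 \leq 72\eta\,\|\y_i-\y_j\|_2^2.
\end{equation}
Define $f(\x) := (\Phi\x,{\bf 0})$ on $X$, and
$$f(\y_j) := \Theta^T\left(\Pi\y_j + \widetilde{H}(\y_j),\; \Lambda\cc_j\right).$$
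The two definitions agree if $\y_j \in X$, since then $\cc_j = \y_j$.

Let $\x,\y \in X \cup T$. The first component of $\Theta(f(\x)-f(\y))$ is $\Pi(\x-\y) + \widetilde{H}(\x)-\widetilde{H}(\y)$. Its squared norm is within $3\eta\|\x-\y\|_2^2$ of $\|\Pi(\x-\y)\|_2^2$. It remains to show that the squared norm of the second component is within $324\eta\|\x-\y\|_2^2$ of $\|\Pi^{\perp}(\x-\y)\|_2^2$. For two points of $X$ this follows from \eqref{eq:perp}, and for two points of $T$ from \eqref{eq:cj}.

Finally, let $\x \in X$ and $\y = \y_j$. Since $d_j \leq \|\x-\y_j\|_2$, the vector $\x-\cc_j$ is a convex combination of differences $\x-\p_i$ of points of $X$, each of length at most $6\|\x-\y_j\|_2$. By \eqref{eq:perp} and bilinearity,
$$\left| \|\Lambda(\x-\cc_j)\|_2^2 - \|\Pi^{\perp}(\x-\cc_j)\|_2^2 \right| \leq 324\eta\,\|\x-\y_j\|_2^2.$$
As $\Pi^{\perp}\cc_j = \Pi^{\perp}\y_j = {\bf 0}$, this is the required estimate. \qed

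\section{The Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Part 3 follows from Theorem~\ref{thm:upper}. For the other parts put $L := \lfloor\exp((c_0/\epsilon)^{1/4})\rfloor$ and $c := c_0^{1/4}/2$. If $\epsilon_0$ is small enough, then $L \geq 16$, $\epsilon \leq \epsilon_L$, $\ln L \leq \epsilon^{-1/4}$, and $\ln\ln L \leq \ln(1/\epsilon)$. Thus \eqref{eq:k} holds whenever
\begin{equation}\label{eq:k2}
\ln k \geq C_0\left(q+\epsilon^{-1/2}\right)\ln^2(1/\epsilon).
\end{equation}

For part 1 take $q := d+1$ and $\M := \M_{L,q}$, a disjoint union of $L$ spheres of dimension $d$. Its unit secants lie in at most $L^2$ subspaces of dimension $2q$, so Gaussian concentration gives $w(S_{\M})^2 \leq C(q+\ln L)$. A point $\y$ with coordinate blocks $\y_1,\dots,\y_L$ has squared distance $\|\y\|_2^2 + 1 - 2\|\y_j\|_2$ from the $j$-th sphere. Its nearest point in $\M$ is therefore unique unless the largest block norm $a$ is attained twice. In that case its squared distance from $\M$ is at least $2a^2-2a+1 \geq 1/2$, and equality can occur. Hence $\M$ has reach $1/\sqrt{2}$. Under \eqref{eq:k2}, Theorem~\ref{thm:lower} gives $m_k(\M,\epsilon) \geq Lq/2 \geq d\exp(c\,\epsilon^{-1/4})$.

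For part 2 take $q := \lfloor \ln n/(2C_0\ln^2(1/\epsilon)) \rfloor$. Since $\ln n \geq 1/\epsilon$, we have $q \geq \epsilon^{-1/2}$ when $\epsilon_0$ is small, and so $k = n$ satisfies \eqref{eq:k2}. Let $X$ be an $\epsilon$-cover of $\M_{L,q}$ with at most $L(3/\epsilon)^q$ points. Then $\ln|X| \leq 2q\ln^2(1/\epsilon) \leq \ln n$. Theorem~\ref{thm:lower} now gives
$$m_n(X,\epsilon) \geq \frac{Lq}{2} \geq \frac{L\ln n}{8C_0\ln^2(1/\epsilon)} \geq \exp\left(c\,\epsilon^{-1/4}\right)\ln n,$$
again provided that $\epsilon_0$ is small enough. \qed

\end{document}
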